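# Adaptive Control Without a Family of Contraction Metrics: Cryptographic Hardness and a Preview Threshold for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based adaptive control with unmatched uncertainties assumes a metric for every model the estimator may return. This work asks whether it is enough that the true plant has one. We study discrete-time switched linear systems with measured state and mode and no guaranteed excitation. A metric for the true plant suffices if computation is unlimited. Under the learning with errors assumption, it does not suffice for any polynomial-time controller, even when the metric is constant and there is no disturbance. The difficulty ends at a sharp amount of preview. Let $H^*=\ln\sqrt\kappa/\ln(1/\beta)$, where $\kappa$ bounds the condition number of the metric and $\beta$ is its contraction factor. For every fixed $\varepsilon>0$, hardness persists when the controller sees $(1-\varepsilon)H^*$ modes ahead. With more than $H^*$, a deterministic polynomial-time controller achieves exponential convergence, up to a residual proportional to a known disturbance bound. For nonlinear continuous-time systems preview does not help: regulation to the origin is NP-hard even when the true plant has a constant metric.

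## I. Introduction

A planner that relies on an adaptive controller needs to know how far the state can stray while the model is learned. When the uncertainty is unmatched, the certificate behind such a bound depends on the model. Gessow and Lopez [1] therefore obtain transient bounds from a *family* of control contraction metrics [2], with one member for each parameter value the estimator can return. This hypothesis constrains every candidate model, although only one of them describes the plant. One would prefer to assume only that the true plant has a metric.

General adaptive designs commonly assume that every model in a known set is stabilizable [3]–[8]. Removing this assumption is the classical loss-of-stabilizability problem. For linear time-invariant plants it can be removed by modifying the estimate [9] or by cyclic switching [10]. Chen and Hazan [11] give a polynomial-time controller for unknown controllable plants, and show that exponentially large transients are unavoidable. Unknown switched linear systems can be handled under slow switching and sufficient excitation [12]. On the negative side, it is NP-hard to design controllers of certain fixed structures [13], or to compete with the best state feedback for a time-varying system [14]. Neither result excludes stabilization by an arbitrary algorithm. Gaps between statistical and computational tractability are known in reinforcement learning [15], but we are not aware of one for adaptive stabilization with full state measurement.

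The main contribution of this work is to show that the family assumption has a computational role, and to find how much preview can replace it.

- For discrete-time switched linear systems in which only the true plant is known to have a metric, no polynomial-time controller keeps the state below $2^{\mathrm{poly}(\text{size})}$, assuming learning with errors is hard. This holds with preview $(1-\varepsilon)H^*$ (Theorem 1). Without preview, it holds even if a single constant gain stabilizes the plant (Theorem 4).
- With preview greater than $H^*$ and a known disturbance bound, a polynomial-time controller exists. It needs no excitation or dwell-time assumption (Theorem 2).
- For continuous-time nonlinear systems of the form used in [1], regulation is NP-hard when only the true plant is known to have a metric (Theorem 3).

The use of public-key encryption to prove hardness of learning is due to Kearns and Valiant [16], and Klivans and Sherstov [17] applied it with Regev's cryptosystem [18]. The new step here is to encode decryption in a *quadratic* control Lyapunov function that is valid under arbitrary switching, while the observed trajectory reveals only the public key. Theorem 2 follows the explore-or-exploit principle of Kearns and Singh [19].

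*Notation:* The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For vectors, $\|\cdot\|$ is the norm of the metric under discussion. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathbb Z_q$ for the integers modulo $q$. A function of $\ell$ is *negligible* if it decays faster than every inverse polynomial.

## II. Problem Formulation and Preliminaries

The systems considered in [1] have the form

$$\dot x=f(x)+\Delta(x)^\top\theta+B(x)u, \tag{1}$$

with $\theta\in\mathbb R^p$ unknown. Along a trajectory, the differential dynamics of (1) are linear, time-varying and affine in $\theta$. Until Section IV we study the discrete-time switched version of such dynamics,

$$x_{t+1}=A_{j_t}(\theta)x_t+B_{j_t}u_t+w_t,\qquad A_j(\theta)x=A_j^0x+\Delta_j(x)^\top\theta. \tag{2}$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $|x_0|\le1$ and $|w_t|\le\bar w$. The mode sequence $j_t\in\{1,\dots,J\}$ is exogenous and arbitrary. The matrices $A_j^0,B_j$ and the linear maps $\Delta_j:\mathbb R^n\to\mathbb R^{p\times n}$ are known. So are $\bar w$ and constants $\kappa\ge1$, $\beta\in(0,1)$ and $L\ge2$, with $\|\Delta_j(x)\|_F\le L|x|$.

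**Definition 1.** A parameter $\theta$ is *admissible* if there are a metric $I\preceq M\preceq\kappa I$ and gains $K_j$ such that

$$(A_j(\theta)+B_jK_j)^\top M(A_j(\theta)+B_jK_j)\preceq\beta^2M,\qquad j=1,\dots,J, \tag{3}$$

and $|\theta|$, $\|A_j(\theta)\|$, $\|B_j\|$ and $\|K_j\|$ are at most $L$.

**Assumption 1.** The true parameter is admissible. Its metric and gains are not given to the controller.

**Definition 2.** A controller has *preview* $H\ge1$ if it chooses $u_t$ from the known data, the states $x_0,\dots,x_t$ and the modes $j_0,\dots,j_{t+H-1}$. The known data are rational, and $Z$ denotes their length, with $H$ written in unary.

The controller is *efficient* if it is an algorithm, possibly randomized, that computes $u_t$ in time polynomial in $Z+t$. It may read as many digits of the states as that time allows.

It has *bounded transients* on a class of instances if there is a polynomial $Q$ such that $\sup_t|x_t|\le2^{Q(Z)}$ with probability at least $1/2$. This must hold for every instance in the class that satisfies Assumption 1, and for every initial state, mode sequence and disturbance.

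The case $H=1$ is ordinary gain scheduling. If efficiency is not required, Assumption 1 is sufficient, by a finite-switching argument of the kind used in [5].

**Proposition 1.** *Under Assumption 1, with $w=0$ and exact measurements, some controller with $H=1$ achieves $|x_t|\le\kappa^{(p+1)/2}(2L^2/\beta)^p\beta^t$.*

*Proof.* Apply the gains of an admissible $\hat\theta$ that explains all observed transitions, and change $\hat\theta$ only when a transition contradicts it. The consistent parameters form an affine space containing $\theta$. Each contradiction lowers its dimension, so there are at most $p$ contradictions. Each multiplies $|x|$ by at most $L+L^2$. On the at most $p+1$ remaining intervals, the trajectory obeys (3) for the current $\hat\theta$. ∎

*Remark 1.* For a given parameter, (3) becomes a linear matrix inequality of polynomial size in $M^{-1}$ and $K_jM^{-1}$. The family assumption corresponds to knowing a polytope of admissible parameters that contains $\theta$. The controller above then needs only $p+1$ linear programs and $p+1$ semidefinite programs, with the gain bound relaxed to $\kappa L$. If the uncertainty is matched, the metric of the true plant serves every model after a change of gains [3]. The question of this paper therefore concerns unmatched uncertainty.

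The lower bound uses the decisional learning with errors (LWE) assumption.

**Assumption 2.** For every positive integer $c_0$ there are a polynomially bounded, efficiently computable modulus $q=q(\ell)\ge\ell^{c_0}$ and an integer error distribution with the following properties.

1. An error $e$ satisfies $|e|\le q\ell^{-c_0}$ except with negligible probability.
2. Put $d=\ell+1$ and $N=\lceil d\log_2q\rceil+2\ell$. Draw $s',a_1,\dots,a_N$ uniformly from $\mathbb Z_q^\ell$ and draw errors $e_1,\dots,e_N$, all independently. No randomized polynomial-time algorithm distinguishes the vectors $\alpha_k=(a_k,\langle a_k,s'\rangle+e_k)$ from $N$ uniform vectors in $\mathbb Z_q^d$ with non-negligible advantage.

Regev [18] showed that this holds unless quantum polynomial-time algorithms can approximate the shortest vector length of every lattice within some polynomial factor. We call $\alpha=(\alpha_k)$ the *public key* and $s=(-s',1)$ the *secret key*. Thus $\langle\alpha_k,s\rangle=e_k$ modulo $q$.

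## III. Main Result

### A. Overview

Under (3), the true closed loop shrinks the state by the factor $\sqrt\kappa\beta^H$ in $H$ steps. This factor equals one at

$$H^*=\frac{\ln\sqrt\kappa}{\ln(1/\beta)}.$$

We first construct plants that no efficient controller can handle with preview $(1-\varepsilon)H^*$. We then give an efficient controller for $H>H^*$ and describe its computations.

### B. Hardness Below the Threshold

In the plants below, the mode sequence spells out a ciphertext, and the controller must commit to an input that represents the plaintext. The mode sequence later reveals the plaintext, and the plant amplifies the controller's error. The secret key enters the metric, but it affects the dynamics only in directions that are never excited.

Fix a rational $\varepsilon\in(0,1)$ and use Assumption 2 with $c_0=\lceil3/\varepsilon\rceil+2$. Throughout, $\ell$ is sufficiently large. Set

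$$g=\ell^{\lceil3/\varepsilon\rceil},\quad \kappa=4g^2,\quad \beta=1-\ell^{-3},\quad H=\lfloor(1-\varepsilon)H^*\rfloor,\quad \omega=e^{2\pi\sqrt{-1}/q}.$$

For each $\sigma\in\mathbb Z_q$, fix $\varsigma_\sigma\in\mathbb C$ with rational coordinates of $O(\log g)$ bits and $|\varsigma_\sigma-\omega^\sigma|\le1/g$.

A *link* is a pair of coordinates $(v,v')\in\mathbb C^2$. It is assigned a *phase* $\phi$ with $|\phi|=1$, and its *energy* is

$$|v|^2+|v'|^2+g^2|v'-\phi v|^2. \tag{4}$$

A list of links is *connected* if the second entry of each equals the first entry of the next. The *tape* consists of cells $1,\dots,d$, ordered from left to right. Cell $i$ contains $q$ links, called *slots*, and slot $(i,a)$ has phase $\omega^{as_i}$.

We now define a directed graph. Each node has a complex vector space with a Hermitian norm. Each edge $j$ has a linear map $T_j(x,u)$, which takes a vector $x$ at its source and an input $u\in\mathbb C$ to a vector at its target. Coordinates not mentioned are copied. Phases affect the norms but not the maps. The graph is a cycle of five stages.

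1. **Write.** Node $i\in\{0,\dots,d\}$ holds a *head* $h\in\mathbb C$ and cells $1,\dots,i$. Its squared norm is $2(d+1-i)|h|^2$ plus the energies of its slots. There are $q$ edges from node $i-1$ to node $i$. Edge $a$ puts $(h,u)$ in slot $(i,a)$, puts zero in the rest of cell $i$, and replaces $h$ by $u$.

2. **Wait.** One edge replaces the head by a link $(h,h)$ of phase $1$, called the *carry*, which lies to the right of the tape. A path of $H$ identity edges follows. In this stage and the next, the squared norm is the total energy of the slots and the carry.

3. **Subtract.** For $k=1,\dots,N$ in turn, the graph splits into two branches $r\in\{0,1\}$. Each branch has $d$ *exchanges* followed by a *reset*, after which the branches merge.

   The exchanges move the carry past the cells one at a time, leftward if $k$ is odd and rightward if $k$ is even. Passing cell $i$ multiplies the phase of the carry by $\omega^{r\alpha_{ki}s_i}$.

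   Each exchange has $q$ parallel edges. Edge $a$ lists slot $(i,a)$ and the carry from left to right as $(v_1,v_1'),(v_2,v_2')$, and clears cell $i$. It then fills slot $(i,a-r\alpha_{ki})$ and the carry, taken in their new left-to-right order, with $(v_1,u),(u,v_2')$.

   The reset is an identity edge across which the phase of the carry changes from $\omega^{re_k}$ to $1$.

4. **Test.** There are $q$ parallel edges. Edge $\sigma$ lists the slots $(1,0),\dots,(d-1,0),(d,\sigma)$ and the carry from left to right. Let $y$ and $z$ be the first and last entries of this list. The entire output is $(y,v)=(y,\,g(\varsigma_\sigma y-z))\in\mathbb C^2$, with the Euclidean norm.

5. **Dither.** For $i=1,\dots,\ell$, two parallel edges $\eta_i\in\{0,1\}$ add $\eta_i2^{-i}y$ to $v$. The norm stays Euclidean. A final *return* edge leads to write node $0$ and sets $h=v$.

For an exchange or test edge $j$, let $S_j$ be the subspace on which the listed links are connected. For any other edge, let $S_j$ be the whole source space. Let $\Pi_j$ be the orthogonal projection onto $S_j$ in the norm of the source node.

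Put $\lambda_j=1+1/N$ for resets, $\lambda_j=d$ for test and return edges, $\lambda_j=1+2^{-i}$ for the $i$th dither step, and $\lambda_j=1$ otherwise. Every circuit of the graph has the same length $\tau\le H+\ell^3$ and the same product $\prod\lambda_j\le9d^2$.

**Definition 3.** The state space of the *keyed plant* is the direct sum of the node spaces, and its modes are the edges. Mode $j$ reads the block $x$ at its source, writes

$$(\beta/\lambda_j)\,T_j(\Pi_jx,u) \tag{5}$$

into the block at its target, and sets all other blocks to zero. The *nominal model* $(A_j^0,B_j)$ is obtained by omitting $\Pi_j$. The parameter $\theta$ lists the entries of all the differences $A_j-A_j^0$.

The plant has two real inputs, and $n$, $J$ and $\tau$ are polynomially bounded in $\ell$. The nominal model is rational and can be computed in polynomial time from $\alpha$. It is defined for every $\alpha$, whether or not a secret key exists.

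**Proposition 2.** *If $|e_k|\le q\ell^{-c_0}$ for all $k$, the keyed plant is admissible with $L=12g^2nJ$.*

*Proof.* Let $M$ be the direct sum of the node metrics. The form (4) has eigenvalues $1$ and $1+2g^2$, and the weights of the head lie in $[2,2(d+1)]$. Hence $I\preceq M\preceq\kappa I$.

We claim that each edge has a linear feedback $k_j$, of Euclidean norm at most one, such that

$$\|T_j(x,k_jx)\|\le\lambda_j\|x\|\qquad\text{for all }x\in S_j. \tag{6}$$

On a write edge take $u=\omega^{as_i}h$. The new slot has energy $2|h|^2$, which is exactly what the head loses.

On an exchange, let $\phi_1,\phi_2$ and $\phi_1',\phi_2'$ be the phases of the two links before and after, from left to right. By construction $\phi_1\phi_2=\phi_1'\phi_2'$. On $S_j$ we have $v_1'=v_2$. Take $u=(\phi_1'/\phi_1)v_2$. Then

$$|u|=|v_1'|=|v_2|,\qquad |u-\phi_1'v_1|=|v_1'-\phi_1v_1|,\qquad |v_2'-\phi_2'u|=|v_2'-\phi_2v_2|.$$

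The energy of the two links is preserved, and clearing the other slots cannot increase the norm.

The remaining edges ignore $u$, so take $k_j=0$. Wait edges preserve the norm. A reset changes the quantity $g(v'-\phi v)$ of the carry by at most

$$2\pi g|e_k|q^{-1}|v|\le2\pi\ell^{-2}\|x\|\le\|x\|/N,$$

because $N=O(\ell\log\ell)$. On a test edge, the $d+1$ listed phases have product $\omega^\sigma$. For $x\in S_j$, telescoping and the Cauchy–Schwarz inequality give

$$g|z-\omega^\sigma y|\le g\sum_{\text{listed links}}|v'-\phi v|\le\sqrt{d+1}\,\|x\|.$$

The output therefore has norm at most $(2+\sqrt{d+1})\|x\|\le d\|x\|$. The $i$th dither step has norm at most $1+2^{-i}$, and the return edge has norm $\sqrt{2(d+1)}\le d$. This proves (6).

Set $K_j=k_j\Pi_j$. Since $\Pi_j$ maps into $S_j$ and does not increase the node norm, (5) and (6) give (3) on the whole state space. In Euclidean norms, $\|\Pi_j\|\le\sqrt\kappa=2g$, $\|A_j^0\|\le4g$, $\|B_j\|\le\sqrt2$ and $\|\Delta_j(x)\|_F=\sqrt n\,|x|$. The bounds involving $L$ follow. ∎

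The plant starts with $h=1$ at write node $0$ and zero elsewhere. The mode sequence consists of independent *rounds*, each one circuit of the graph. In each round, draw $r\in\{0,1\}^N$, $\sigma\in\mathbb Z_q$ and bits $\eta_1,\dots,\eta_\ell$ uniformly and independently, and form the ciphertext

$$c=\sum_{k=1}^Nr_k\alpha_k+(0,\dots,0,\sigma). \tag{7}$$

The round takes the write edges $c_1,\dots,c_d$, the branches $r_1,\dots,r_N$, the test edge $\sigma$ and the dither edges $\eta_i$. At an exchange it takes the edge given by the current *label* of the cell. The label of cell $i$ starts at $c_i$ and decreases by $r_k\alpha_{ki}$ in pass $k$. This mode sequence does not depend on the controller.

**Proposition 3.** *Along this mode sequence, the keyed plant and the nominal model have the same trajectory for every input sequence. In the nominal model, for every $\alpha$, the heads $y,y^+$ at the start and end of a round satisfy*

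$$y^+=\Gamma\,(Xy-z),\qquad X=\varsigma_\sigma+\frac1g\sum_{i=1}^\ell\eta_i2^{-i}. \tag{8}$$

*Here $\Gamma\ge288$ is a constant, and $z$ is a fixed positive multiple of the input applied on the last write edge.*

*Proof.* Consider the nominal model. Divide states and inputs by the running product of the factors $\beta/\lambda_j$, so that each edge acts by $T_j$.

Once the carry is created, the labeled slots and the carry form a connected list. Its first entry is $y$ and its last entry is the last write input $z$. An exchange keeps the outer entries of two adjacent links and gives their inner entries the common value $u$. Whatever the inputs are, the list stays connected and its ends stay $y$ and $z$.

By (7), the final labels are $(0,\dots,0,\sigma)$, so the test edge reads this same list. The state thus lies in $S_j$ whenever mode $j$ is applied, and the projections in (5) have no effect.

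The last two stages give (8) with $\Gamma=g\beta^\tau/\prod\lambda_j$. Since $\beta^H\ge(2g)^{-(1-\varepsilon)}$ and $\beta^{\ell^3}\ge1/4$, we have $\Gamma\ge g^\varepsilon/(72d^2)\ge\ell^3/(72d^2)\ge288$. ∎

We can now prove the main result.

**Theorem 1.** *Suppose Assumption 2 holds, and fix a rational $\varepsilon\in(0,1)$. The keyed plants have size polynomial in $\ell$, two inputs and no disturbance, and they satisfy Assumption 1 except with negligible probability. For every efficient controller with preview at most $(1-\varepsilon)H^*$ and every polynomial $k=k(\ell)$ with positive integer values,*

$$\Pr\big(|x_{k\tau}|\ge2^k\big)\ge1-2^{-k}-\mathrm{negl}(\ell). \tag{9}$$

*The probability is over the keys, the mode sequence and the controller's random choices. Consequently, no efficient controller has bounded transients on all instances with $H=\lfloor(1-\varepsilon)H^*\rfloor$, or on all instances with $H=1$.*

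*Proof.* We first prove (9) for the nominal model with a uniformly random $\alpha$, and then transfer it to the keyed plant.

*Step 1: $X$ is spread out.* For every fixed $\zeta\in\mathbb C$ and $\delta>0$,

$$\Pr(|X-\zeta|\le\delta)\le8\delta+2^{-\ell}. \tag{10}$$

Indeed, a disc of radius $\rho$ contains at most $\rho q+1$ of the $q$th roots of unity. The event in (10) requires $|\omega^\sigma-\zeta|\le\delta+2/g$, which has probability at most $\delta+3/g$ because $q\ge g$. This proves (10) when $\delta\ge1/g$. When $\delta<1/g$, that probability is at most $4/g$. Given $\sigma$, the sum $\sum\eta_i2^{-i}$ must also lie in an interval of length $2g\delta$, which has probability at most $2g\delta+2^{-\ell}$. Multiplying the two bounds gives (10).

*Step 2: the controller cannot predict $X$.* For $r\ne r'$ and uniform $\alpha$, the vector $\sum(r_k-r_k')\alpha_k$ is uniform. The maps $r\mapsto\sum r_k\alpha_k$ therefore form a universal hash family. By the leftover hash lemma [20], the total variation distance of $\sum r_k\alpha_k$ from uniform has mean over $\alpha$ at most $\frac12\sqrt{q^d/2^N}\le2^{-\ell}$.

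Except with probability $2^{-\ell/2}$, this distance is at most $2^{-\ell/2}$. Fix such an $\alpha$. By (7), the law of $(c,\sigma)$ is then within $2^{-\ell/2}$ of that of two independent uniform variables.

Condition on the controller's random choices and on the draws of all earlier rounds. This determines $y$. When the last write input is chosen, the preview ends no later than the wait stage. Thus $z$ depends on the current round only through $c$, and it does not depend on later rounds. Put $\zeta=z/y$, or $\zeta=0$ if $y=0$. With $\delta_0=2^{1-\ell/2}$, (10) gives the conditional bound

$$\Pr(|X-\zeta|\le\delta)\le8\delta+\delta_0. \tag{11}$$

*Step 3: growth.* In round $i$ let $Y_i=\max(|X-\zeta|,\delta_0)$. Conditionally on earlier rounds, $\Pr(Y_i\le\delta)\le9\delta$ for all $\delta>0$. Hence the conditional mean of $Y_i^{-1/2}$ is at most

$$\int_0^\infty\min(1,9v^{-2})\,dv=6.$$

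It follows that $\mathbb E\prod_{i\le k}Y_i^{-1/2}\le6^k$. By Markov's inequality, $\prod_{i\le k}Y_i\ge144^{-k}$ except with probability $2^{-k}$. By (11), $Y_i=|X-\zeta|$ in all $k$ rounds except with probability $9k\delta_0$. Outside these events, (8) gives $|x_{k\tau}|\ge(288/144)^k=2^k$.

*Step 4: transfer.* Given $\alpha$, an algorithm can build the nominal model, draw the mode sequence, run the controller for $k\tau$ steps, and test whether $|x_{k\tau}|\ge2^k$. The inputs have polynomial length and the model is rational, so this simulation is exact and takes polynomial time.

By Assumption 2, the probability of passing the test changes negligibly when a uniform $\alpha$ is replaced by a public key. For a public key, Proposition 3 shows that the simulated trajectory is that of the keyed plant. This proves (9).

Admissibility follows from Proposition 2. Choosing a polynomial $k>Q(Z)+2$ contradicts the bound in Definition 2. ∎

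The nominal model predicts every observed transition exactly, so the failure is not caused by prediction error. What the controller lacks is an admissible model that agrees with the data. Proposition 1 shows that such models would be enough.

### C. An Efficient Controller Above the Threshold

With enough preview, a controller can always find an input that either shrinks the state or produces an informative measurement.

**Theorem 2.** *Suppose Assumption 1 holds and $H>H^*$. Let the known data include a rational $\gamma\in(0,1)$ with $\sqrt\kappa\beta^H<\gamma^H$. There is a deterministic efficient controller with preview $H$ such that*

$$|x_t|\le C(\gamma^t+\bar w),\qquad t\ge0,$$

*for every mode sequence, every $|x_0|\le1$ and every disturbance with $|w_t|\le\bar w$. The number $\log C$ is bounded by a polynomial in $Z$.*

*Proof.* Round $x_t$ to a rational vector with error at most $\gamma^t/(L+1)$. The rounded states obey (2) with a disturbance bounded by $D_t=\bar w+\gamma^t$. It suffices to bound them, so we denote them by $x_t$. Now $|x_0|\le2$.

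Put $U=HmL\kappa$ and $R=L^H(1+U+H)$. Let $b$ be the least positive integer for which $\nu=2^{-b}$, $S=L+5pb$ and $\Lambda=4LS$ satisfy

$$2^b\ge LR,\qquad 2^b>1+5pb,\qquad 4\nu\Lambda^H\le\gamma^H-\sqrt\kappa\beta^H. \tag{12}$$

The number $\gamma^{2H}-\kappa\beta^{2H}$ is a positive rational of polynomial length, so $b$ is polynomially bounded in $Z$.

*The estimator.* The controller stores samples $(\Phi,y)$ with $\Phi\in\mathbb R^{p\times n}$ and $|y-\Phi^\top\theta|\le\nu$. It uses

$$\Sigma=\nu^2I+\sum\Phi\Phi^\top,\qquad \hat\theta=\arg\min_\vartheta\Big\{\nu^2|\vartheta|^2+\sum|y-\Phi^\top\vartheta|^2\Big\}.$$

The objective at $\theta$ exceeds its nonnegative minimum by $|\Sigma^{1/2}(\hat\theta-\theta)|^2$. While there are fewer than $5pb$ samples, this gives

$$|\Sigma^{1/2}(\hat\theta-\theta)|\le\nu\sqrt{L^2+5pb}\le\nu S. \tag{13}$$

*The controller.* The first decision time is $0$. If $|x_t|<D_t/\nu$ at a decision time $t$, apply $u_t=0$ and decide again at $t+1$.

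Otherwise run a block of $H$ steps. Choose a rational $\rho\in[|x_t|,2|x_t|]$ and divide all states, inputs and disturbances in the block by $\rho$. Denote the scaled states by $\xi_0,\dots,\xi_H$. The scaled disturbances are at most $\nu$.

Let $\mathcal U\subset\mathbb R^{mH}$ be the $\ell_1$ ball of radius $U$. Every input sequence $\mathbf u\in\mathcal U$ gives $|\xi_i|\le R$. Let $\hat\xi_i(\mathbf u)$ be the prediction from $\xi_0$ with parameter $\hat\theta$, and set

$$I_i(\mathbf u)=\big\|\Sigma^{-1/2}\Delta_{j_{t+i}}(\hat\xi_i(\mathbf u))\big\|_F,\qquad 0\le i<H.$$

- **Explore.** If $\max_{\mathcal U}I_i>2L\Lambda^i$ for some $i$, take the least such $i$ and apply a maximizer. Store the sample $\Phi=\Delta_{j_{t+i}}(\xi_i)$, $y=\xi_{i+1}-A^0_{j_{t+i}}\xi_i-B_{j_{t+i}}\mathbf u_i$.
- **Exploit.** Otherwise apply a minimizer of $|\hat\xi_H(\mathbf u)|$ over $\mathcal U$.

*Prediction error.* For any $\mathbf u\in\mathcal U$ and any scaled disturbance bounded by $\nu$, (13) yields

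$$|\xi_{i+1}-\hat\xi_{i+1}|\le L|\xi_i-\hat\xi_i|+\nu S\,I_i(\mathbf u)+\nu.$$

Since $L+2LS+1\le\Lambda$, induction shows that

$$|\xi_i-\hat\xi_i|\le\nu\Lambda^i\quad\text{if }\max_{\mathcal U}I_{i'}\le2L\Lambda^{i'}\text{ for all }i'<i. \tag{14}$$

*Exploration is rare.* At the index chosen in an exploration block, (14) and $\Sigma\succeq\nu^2I$ give

$$\|\Sigma^{-1/2}\Phi\|_F>2L\Lambda^i-L\Lambda^i\ge1.$$

Storing the sample multiplies $\det\Sigma$ by $\det(I+\Phi^\top\Sigma^{-1}\Phi)\ge2$. Each sample has $\|\Phi\|_F\le LR\le2^b$. After $k\le5pb$ samples, therefore,

$$2^k\le\det(\Sigma/\nu^2)\le\big((1+k)2^{4b}\big)^p.$$

By (12) this fails at $k=5pb$. There are thus fewer than $5pb$ exploration blocks, and (13) always holds.

*Exploitation contracts.* Let $\mathbf u^*$ be the input sequence produced from $\xi_0$ by the true gains without disturbance. It lies in $\mathcal U$, and by (3) it leads to a state of norm at most $\sqrt\kappa\beta^H|\xi_0|$. Apply (14) to $\mathbf u^*$ and to the chosen minimizer. Using $|\xi_0|\ge1/2$ and (12), we obtain

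$$|\xi_H|\le\sqrt\kappa\beta^H|\xi_0|+2\nu\Lambda^H\le\gamma^H|\xi_0|.$$

*The transient bound.* Let $V_t=\nu|x_t|/D_t$ and $G=2R\gamma^{-H}$. We have $V_0\le1$ and $D_{t+i}\ge\gamma^iD_t$. A single step with zero input ends with $V\le G$. A complete exploitation block does not increase $V$. During any block, $V$ is at most $G$ times its value at the start. Hence $V_t\le G^{5pb+2}$ for all $t$. Undoing the rounding proves the bound with $C=1+2^bG^{5pb+2}$. Efficiency is verified in the next subsection. ∎

### D. Offline / Online Computation

Offline, the controller of Theorem 2 computes only the constants in (12). It never constructs a metric or an admissible model.

Online, each block requires one regularized least-squares solve. The function $I_i^2$ is a convex rational quadratic in $\mathbf u$, so its maximum is found by checking the $2mH$ vertices of $\mathcal U$. Exploitation is a convex quadratic program, which can be solved exactly in polynomial time [21]. The stored samples use only rounded states, the scales $\rho$ and vertices of $\mathcal U$. All numbers therefore have length polynomial in $Z+t$.

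## IV. Illustrative Example

Theorem 2 uses linearity to search for an informative input. This section shows that no global counterpart can be expected for (1). The target is the origin and the plant is time-invariant, so there is nothing to preview.

Take a Boolean formula in conjunctive normal form with $m$ variables and $\mu$ occurrences of literals. Let $\chi(r)=6r^5-15r^4+10r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le2$, $\chi(1/2)=1/2$, and $\chi'\ge1$ on $[1/4,3/4]$. Define

$$\psi(r)=\chi(4r)+\chi(-4r),\qquad \varphi(z)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}\big(1-\chi(\pm4z_i)\big)\Big),$$

where the sign is that of the literal. With $x=(y,z)\in\mathbb R\times\mathbb R^m$ and $\theta\in\{-1,1\}^m$, consider

$$\begin{aligned}\dot y&=-y+\big(1-\psi(y-1)\big)\big(1-\varphi(z)\big)+8(1+\mu)\big(\tfrac12-\chi(y-\tfrac12)\big)\sum_{i=1}^m\psi(z_i-\theta_iy),\\ \dot z&=u.\end{aligned} \tag{15}$$

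For $\theta_i=\pm1$,

$$\psi(z_i-\theta_iy)=\tfrac{1+\theta_i}2\psi(z_i-y)+\tfrac{1-\theta_i}2\psi(z_i+y).$$

Thus (15) has the form (1) with constant $B$ and bounded $\Delta$. It is twice continuously differentiable, its Jacobian is bounded by a polynomial in $m+\mu$, and the origin is an equilibrium.

**Theorem 3.** *If $\theta$ satisfies the formula, then (15) has a constant control contraction metric with rate $1/2$ and a linear contracting feedback. The condition number and the gain are polynomially bounded.*

*Suppose an algorithm is given the formula, samples the state and applies piecewise constant rational inputs. Suppose also that, for every formula and every satisfying $\theta$, it steers $x(0)=(1,0)$ into $\{|x|<1\}$ with probability at least $1/2$, using polynomial total running time. Then $\mathrm{NP}=\mathrm{RP}$. If the algorithm is deterministic, then $\mathrm P=\mathrm{NP}$.*

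*Proof.* Put $\zeta=z-\theta y$ and write $\dot y=F(y,\zeta)$. We first show that $\partial_yF\le-1$. The third term in (15) is nonincreasing in $y$ at fixed $\zeta$. For the second term there are three cases.

- If $|y-1|>1/4$, it vanishes in a neighborhood.
- If $|y-1|\le1/4$ and all $|\zeta_i|<1/4$, then $\theta_iz_i>1/2$ for all $i$. Hence $\varphi=1$ in a neighborhood, and the term again vanishes there.
- Otherwise its derivative is at most $8+8\mu$. In this case $\sum_i\psi(\zeta_i)\ge1$ and $\chi'(y-1/2)\ge1$, so the derivative of the third term is at most $-8(1+\mu)$.

Let $L_0$ be a polynomial bound on $|\nabla F|$, and apply $u=-k\zeta$, so that $\dot\zeta=-k\zeta-\theta F$. The differential energy $E=\delta_y^2+|\delta_\zeta|^2$ satisfies

$$\tfrac12\dot E\le-\delta_y^2+L_0(1+\sqrt m)|\delta_y||\delta_\zeta|-(k-L_0\sqrt m)|\delta_\zeta|^2\le-\tfrac12E$$

for $k=\frac12L_0^2(1+\sqrt m)^2+L_0\sqrt m+\frac12$. In the coordinates $(y,z)$ this is a constant metric with condition number $O(m^2)$.

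For the second claim, note that $\dot y=-\varphi(z)$ at $y=1$, whatever $\theta$ is. So $y$ stays equal to $1$ as long as $\varphi(z)=0$. Moreover, $\varphi(z)>0$ only if the signs of the nonzero coordinates of $z$ satisfy every clause.

Given a formula, simulate the algorithm with $y\equiv1$ and $\dot z=u$. On each interval of constant input, $z$ has at most $2m+1$ sign patterns. Check each against the formula. If the formula is satisfiable, the simulation agrees with the true closed loop until a satisfying pattern occurs. Such a pattern must occur before $|x|<1$. The simulation therefore finds a satisfying assignment with probability at least $1/2$. ∎

## V. Conclusion

For discrete-time switched linear systems, a contraction metric for the true plant is enough for adaptive stabilization, but under LWE it is not enough for an efficient controller with bounded transients. Tractability returns if every model in a known polytope has a metric, in the spirit of [1], or if the preview exceeds $H^*$. Under LWE, this threshold cannot be lowered by any fixed factor. For nonlinear systems, preview does not replace the family of metrics unless $\mathrm{NP}=\mathrm{RP}$.

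The lower bounds concern the worst case without excitation, and they do not cover noise that excites every direction of the state. Theorem 1 also leaves open convergence after a superpolynomially long transient. Two further questions are a continuous-time version of Theorem 1, and a description of the nonlinear regressors for which informative inputs can be found efficiently.

## VI. Appendix

The keyed plant has a mode-dependent input matrix and gain. Both dependencies can be removed, at the cost of more inputs.

**Theorem 4.** *Under Assumption 2, no efficient controller with $H=1$ has bounded transients on the instances in which $w=0$, all $B_j$ are equal, and (3) holds with a single gain $K$.*

*Proof.* Use the graph of Section III-B with $g=\ell^3$ and $c_0=5$, and omit the $H$ identity edges. Then $\tau\le\ell^3$. Put $F_j(x,u)=T_j(\Pi_jx,u)/\lambda_j$. The proof of Proposition 2 gives $\|F_j(x,K_jx)\|\le\|x\|$ and $\|F_j(0,u)\|\le\sqrt{2\kappa}\,|u|$.

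For each edge $i$, add to the state two copies $\xi_i,\xi_i'$ of its source space and a register $v_i\in\mathbb C$. Give the plant one input $u_i\in\mathbb C$ per edge. Mode $j$ performs the simultaneous updates

$$\xi_j\leftarrow x_{\mathrm{source}(j)},\qquad x_{\mathrm{target}(j)}\leftarrow\beta F_j(\xi_j',v_j),\qquad (\xi_i',v_i)\leftarrow(\xi_i,u_i)\ \text{ for all }i.$$

It sets every other block to zero and multiplies the result by $\beta$. The input matrix does not depend on $j$.

Use the single feedback $u_i=K_i\xi_i$ and the squared norm

$$\|x\|^2+\sum_i\big(\|\xi_i\|^2+\|\xi_i'\|^2+2\kappa\ell^3|v_i-K_i\xi_i'|^2\big),$$

whose condition number is polynomially bounded. After a step, all the terms $v_i-K_i\xi_i'$ vanish. The Cauchy–Schwarz inequality and $\beta^2(1+\ell^{-3})\le1$ give

$$\beta^2\|F_j(\xi_j',v_j)\|^2\le\|\xi_j'\|^2+2\kappa\ell^3|v_j-K_j\xi_j'|^2.$$

Every mode therefore contracts by $\beta$. After rescaling the metric, the plant is admissible with polynomially bounded constants.

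Start the new blocks at zero, and hold each mode of the earlier sequence for three steps. The source block passes through $\xi_j$ and $\xi_j'$ and reaches the target on the third step. Anything written into the target on the first two steps is overwritten. After the third step, all $\xi_i$ and $\xi_i'$ are zero again. Thus $\Pi_j$ is applied only to vectors in $S_j$, and Proposition 3 holds with

$$\Gamma\ge g\beta^{4\tau}/(9d^2)\ge288.$$

With $H=1$, the last write input depends on the current round only through $c$. The proof of Theorem 1 now applies with rounds of length $3\tau$. ∎
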